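# ON THE RECOVERY OF A GENERIC LINEAR SYSTEM FROM ITS RESTARTED GMRES CONVERGENCE CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first $n$ residual norms of restarted GMRES for a system of order $n$ are known to be essentially independent of the spectrum. This paper asks what the later residual norms reveal. We assume exact arithmetic and a restart length $1\le m\le n-2$, and we exclude a proper algebraic set of real or complex systems. The norms at finitely many restarts then determine the matrix and the right-hand side, among all systems of order at most $n$ over the same field, up to unitary similarity, scaling of the matrix and complex conjugation. In particular, they determine the spectrum up to scaling and conjugation. Exactly $n^2+2n-2$ initial norms in the complex case, and $n(n+3)/2-1$ in the real case, are needed to leave finitely many candidates. For $m=n-1\ge2$, uniqueness fails for every generic complex system.

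**Key words.** restarted GMRES, cycle-convergence, prescribed convergence, harmonic Ritz values, inverse problem

**AMS subject classifications.** 65F10, 65F18, 37F10

## 1. Introduction.

The restarted GMRES method [10], denoted by GMRES($m$), solves a linear system with a nonsingular matrix $A$ of order $n$ and right-hand side $b$ in cycles of $m$ iterations. A cycle replaces the residual $r$ by the shortest vector $q(A)r$, where $q$ has degree at most $m$ and $q(0)=1$. The sequence of residual norms at the restarts is called the cycle-convergence curve.

A well-known line of research shows how little residual norms say about $A$. Greenbaum, Pták and Strakoš [7] proved that full GMRES can follow any non-increasing curve with any nonzero eigenvalues, and all systems that do so were parametrized in [2]. Vecharynski and Langou [14] obtained the analogous result for the cycle-convergence curve during fewer than $n/m$ cycles. Duintjer Tebbens and Meurant [5] also prescribed the norms and Ritz values inside these cycles. They found that stagnation at the end of a cycle is mirrored in the next one, and they left the iterations beyond the $n$th for future work. Soodhalter [13] extended their theory to block GMRES. Schweitzer [11] treated restarted FOM and obtained a result on restarted GMRES beyond iteration $n$. Constraints imposed by tridiagonal Toeplitz structure are studied in [3]. For the restart as a dynamical system see [6] and, for Hermitian and normal matrices, [4].

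These constructions give large families of systems with a common initial curve. But GMRES($m$) does not in general stop after $n$ iterations, and every further cycle produces another number. What is left of such a family when the whole curve is known? A parameter count shows that the curve cannot remain arbitrary, as noted in [14]. It does not show that any parameter can be recovered. The spectral recovery results of dynamical sampling [1] do not apply either, since they concern linear observations of a linear iteration. Here we see one norm per cycle, and the residual polynomials are unknown.

We show that for $m\le n-2$ and a generic system, among the systems of at most the same order, only the trivial symmetries are left (Theorem 5.5). We know of no earlier result of this kind. Two ideas are borrowed. The use of logarithmic derivatives in Section 4 is that of Mason [9]. The stabilization argument that bounds the number of cycles is standard in the observability theory of discrete-time systems, see [12].

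The rest of this section introduces the notation. Section 2 reverses a restart cycle by means of a factorization that contains the mirroring of stagnation. Section 3 shows that no finite set of hypersurfaces is preserved by this reversal. From this, Section 4 deduces that finitely many systems share a generic curve, and Section 5 deduces uniqueness. Section 6 considers full GMRES and other restart lengths, and Section 7 concludes. Arithmetic is exact and initial guesses are zero throughout. Except in Section 6, we assume $1\le m\le n-2$.

### 1.1. Notation and preliminaries.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. A *pair* $(A,b)$ consists of a nonsingular matrix and a vector over $\mathbb K$. We write $f_j$ for the squared residual norm after $j$ cycles. The pair $(A',b')$ is *equivalent* to $(A,b)$ if
$$A'=cYAY^*,\qquad b'=Yb,$$
with $0\ne c\in\mathbb K$ and $Y$ unitary over $\mathbb K$, or if this holds with $(\bar A,\bar b)$ in place of $(A,b)$. Equivalent pairs have the same curve.

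Let $A$ have distinct eigenvalues $\lambda_i$ with eigenvectors $\psi_i$, and let $r=\sum x_i\psi_i$.

- In the complex case put $\mu_i=\bar\lambda_i$, $y_i=\bar x_i$ and $\Gamma_{il}=\psi_l^*\psi_i$.
- In the real case put $\mu_i=\lambda_i$, $y_i=x_i$ and $\Gamma_{il}=\psi_l^T\psi_i$.

For polynomials $p,s$ define
$$G_{il}=x_i\Gamma_{il}y_l,\qquad \langle p,s\rangle=\sum_{i,l}G_{il}\,p(\lambda_i)s(\mu_l)=(\bar s(A)r)^*p(A)r .$$
Then $f=\sum G_{il}$ is $\|r\|^2$. The residual polynomial $q$ of the cycle and its conjugate $\tilde q$ satisfy
$$q(0)=\tilde q(0)=1,\qquad \langle q,z^a\rangle=\langle z^a,\tilde q\rangle=0,\quad a=1,\dots,m. \tag{1.1}$$
These equations have the determinant $E=\det M$, where $M=[\langle z^a,z^{a'}\rangle]_{a,a'=1}^m$. The cycle is the substitution
$$\varphi:\quad x_i\mapsto q(\lambda_i)x_i,\qquad y_l\mapsto\tilde q(\mu_l)y_l, \tag{1.2}$$
and $f_j=\varphi^jf$.

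Rescaling $\lambda$ or $\mu$ does not change (1.2), so we normalize $\lambda_1=\mu_1=1$. The *data* of a pair are the remaining $\lambda_i,\mu_i$ and the entries of $G$ for $r=b$. Their number is
$$d=n^2+2n-2\quad(\mathbb K=\mathbb C),\qquad d=\tfrac12n(n+3)-1\quad(\mathbb K=\mathbb R). \tag{1.3}$$
A pair is *generic* if its eigenvalues are distinct and its data are algebraically independent over $\mathbb Q$.

Until Theorem 5.5 we treat $\lambda,\mu,\Gamma,x,y$ as indeterminates. In the real case $\mu=\lambda$, $y=x$ and $\Gamma$ is symmetric. A tilde indicates that $(\lambda,x)$ and $(\mu,y)$ are exchanged and $\Gamma$ is transposed. In the real case it has no effect, and each object is counted once. We put
$$k_0=\mathbb Q(\lambda,\mu),\quad F_0=k_0(G),\quad k=k_0(\Gamma),\quad S=k[x,y],\quad F=k(x,y).$$
The field generated by the curve is
$$K=\mathbb Q(f_0,f_1,\dots)\subset F_0 .$$
We write $\Omega$ for an algebraic closure of $F$, and $\bar k$, $\bar K$ for the algebraic closures of $k$, $K$ in $\Omega$.

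A *prime* is an irreducible element $Z$ of $S$, up to a factor in $k$, and $v_Z$ is the order of vanishing along it. Degrees refer to $(x,y)$ unless stated otherwise. The degree of a quotient is the difference of the degrees.

The Cauchy–Binet formula gives
$$E=\sum_{|I|=|J|=m}V_I(\lambda)V_J(\mu)\det\Gamma_{IJ}\prod_{i\in I}x_i\prod_{l\in J}y_l,\qquad V_I(\lambda)=\det[\lambda_i^a]_{i\in I,\ 1\le a\le m}\ne0. \tag{1.4}$$

## 2. Reversing a restart cycle.

We first find out what the residual at the end of a cycle remembers of that cycle. For a vector $u$ let
$$W_u(z)=\sum_iu_i\prod_{l\ne i}(1-z/\lambda_l).$$
The map $u\mapsto W_u$ is a linear bijection onto the polynomials of degree less than $n$, and $W_u(\lambda_i)$ is a fixed nonzero multiple of $u_i$. Expanding $W_u/\prod_l(1-z/\lambda_l)$ at infinity gives
$$\deg W_u\le n-1-s\iff\sum_iu_i\lambda_i^a=0,\quad a=1,\dots,s. \tag{2.1}$$
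Put $w_i=\sum_lG_{il}$ and $W=W_w$. Thus $W(0)=f$, and $W$ is the numerator of $r^*A(A-z)^{-1}r$.

**LEMMA 2.1.** *Let $u_i=\sum_lG_{il}\tilde q(\mu_l)$ and $p=W_u$. Then $\deg p\le n-1-m$ and $\varphi W=qp$.*

*Proof.* The bound follows from (1.1) and (2.1). Since $\varphi w_i=q(\lambda_i)u_i$, the polynomials $\varphi W$ and $qp$ agree at all $\lambda_i$. Both have degree less than $n$. □

Hence the harmonic Ritz values of a cycle, the zeros of $q$, are among the $n-1$ zeros of a polynomial that depends only on $A$ and the new residual. If the last $s$ iterations stagnate, then $\deg q\le m-s$, and (2.1) shows that the next $s$ iterations stagnate. This is the mirroring theorem of [5].

Let $\Delta$ be the discriminant of $W$ and $\rho$ the resultant of $q$ and $p$. Here $W,q,p$ have the formal degrees $n-1$, $m$, $n-1-m$, and a linear polynomial has discriminant one. By Lemma 2.1,
$$\varphi\Delta=\pm\operatorname{disc}(q)\operatorname{disc}(p)\,\rho^2. \tag{2.2}$$

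**LEMMA 2.2.** *The ring $k_0[G,1/E]$ is a polynomial ring over $k_0$ with $E$ inverted. Its variables can be chosen to include the entries of $M$, the nonconstant coefficients of $q,\tilde q,p,\tilde p$, and $p(0)=\tilde p(0)=f_1$.*

*Moreover, $E,\Delta,\tilde\Delta$ are distinct primes. Up to powers of $E$, the functions $q(\lambda_i),\tilde q(\mu_i),f_1,\rho,\tilde\rho$ are distinct primes, different from $E$ and from the $x_l,y_l$.*

*Proof.* The matrix $G$ describes an arbitrary bilinear form on the polynomials of degree less than $n$, symmetric in the real case. Write this form in the bases $q,z,\dots,z^{n-1}$ and $\tilde q,z,\dots,z^{n-1}$. By (1.1), $m$ entries of the first row and $m$ entries of the first column vanish. The other entries and the coefficients of $q,\tilde q$ are free, and they determine $G$ polynomially. Since $\langle s,\tilde q\rangle=\sum u_is(\lambda_i)$, the free entries of the first column are linear coordinates for $p$. The same holds for the first row and $\tilde p$. This proves the first assertion, also when $m=n-1$.

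The general determinant, symmetric or not, the general discriminant and the general resultant are irreducible. The coefficients of $W$ and $\tilde W$ are linear forms in $G$, subject only to $W(0)=\tilde W(0)$. So the listed functions give irreducible homogeneous polynomials in $G$, distinct as claimed. Inverting all $x_i,y_i$ in $S$ gives a localization of $k_0[G][x^{\pm1},y^{\pm1}]$. It therefore remains to exclude factors $x_i$ and $y_i$.

Set $x_i=y_i=0$. Then $E,q,f_1$ become the corresponding objects for order $n-1\ge m+1$, while $W$ and $p$ become those objects multiplied by $1-z/\lambda_i$. By the first assertion for order $n-1$, and because $W$ is a general polynomial for that order, none of the listed functions vanishes identically. □

We use the same symbols for these functions and the corresponding primes. The next lemma says that a cycle collapses no hypersurface.

**LEMMA 2.3.** *The substitution $\varphi$ is injective on $S$, and so extends to $F$. For every prime $Z\ne E$ there is a prime $Z^+$ with*
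$$v_Z(\varphi h)=e_Z\,v_{Z^+}(h),\qquad h\in F^\times. \tag{2.3}$$
*We have $\rho^+=\Delta$, $\tilde\rho^+=\tilde\Delta$ and $e_\rho=e_{\tilde\rho}=2$. All other $e_Z$ equal one.*

*Proof.* Consider a point over $\bar k$ with $E\rho\tilde\rho\ne0$, and a tangent vector $(\dot x,\dot y)$ annihilated by the derivative of (1.2). Lemma 2.1 gives $p\dot q+q\dot p=0$. Since $\rho\ne0$ and $\dot q(0)=0$, we obtain $\dot q=\dot p=0$. Consequently $q(\lambda_i)\dot x_i=0$ and
$$0=\dot u_i=\dot x_i\sum_l\Gamma_{il}\,\varphi y_l .$$
The numbers $q(\lambda_i)$ and $u_i=x_i\sum_l\Gamma_{il}\varphi y_l$ do not both vanish, because $\rho\neq0$. Thus $\dot x=0$, and likewise $\dot y=0$.

The map is therefore étale wherever $E\rho\tilde\rho\ne0$. This proves injectivity, and (2.3) with $e_Z=1$ for $Z\ne\rho,\tilde\rho$.

By Lemma 2.2, the function $f_1\prod q(\lambda_i)\tilde q(\mu_i)$ is nonzero on a dense open part of $\rho=0$. There the map has finite fibers. Indeed, $\varphi W$ and $\varphi\tilde W$ are nonzero, so they have finitely many factors $q,\tilde q$ with constant term one, and these factors determine $x,y$. Hence the image of $\rho=0$ is a hypersurface. Now (2.2) gives $\rho^+=\Delta$ and $e_\rho=2$. The same argument applies to $\tilde\rho$. □

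We call $Z$ a *preimage* of $Z^+$. As $F$ is algebraic over $\varphi F$, we can extend $\varphi$ to an automorphism of $\Omega$ that fixes $\bar k$. The fields $K$ and $\varphi K\subset K$ are finitely generated and have the same transcendence degree. So $K/\varphi K$ is finite and $\varphi\bar K=\bar K$.

To reverse a cycle one must select $m$ zeros of $W$. The previous residual norm identifies the selection.

**PROPOSITION 2.4.** *We have $F_0=(\varphi F_0)(f)$ and $F=(\varphi F)(f)$.*

*Proof.* Write $W=f\prod_{a=1}^{n-1}(1-t_az)$. For $|I|=m$ put $q_I=\prod_{a\in I}(1-t_az)$, and define $\tilde q_J$ from $\tilde W$ in the same way. In the real case we always take $J=I$. Since $W$ and $\tilde W$ are general polynomials, their Galois group over $F_0$ is the full symmetric group in the real case, and the product of two such groups in the complex case.

By Lemma 2.1, $(\varphi^{-1}q,\varphi^{-1}\tilde q)$ is one of the pairs $(q_I,\tilde q_J)$, and $\varphi^{-1}f$ is the corresponding value
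$$f^{IJ}=\sum_{i,l}G_{il}\alpha_i\beta_l,\qquad \alpha_i=1/q_I(\lambda_i),\quad\beta_l=1/\tilde q_J(\mu_l).$$
We show that these values are distinct. Suppose $f^{IJ}=f^{I'J'}$, and let $\alpha',\beta'$ belong to $I',J'$. Differentiate with respect to $G$ in the direction $\eta\zeta^T$, where $\eta,\zeta$ are rational vectors whose entries sum to zero ($\eta=\zeta$ in the real case). This direction does not change $W$ or $\tilde W$, so
$$(\eta^T\alpha)(\zeta^T\beta)=(\eta^T\alpha')(\zeta^T\beta').$$
None of $\alpha,\beta,\alpha',\beta'$ has all entries equal. Hence $\alpha_i'=c\alpha_i+c'$ for some $c\ne0$ and $c'$.

By (2.1) applied to $W/q_I$ and $W/q_{I'}$, we have $\sum w_i\lambda_i\alpha_i=\sum w_i\lambda_i\alpha_i'=0$. Since $\sum w_i\lambda_i\ne0$, it follows that $c'=0$. Then $q_I=cq_{I'}$ at $n>m$ points, so $I=I'$. In the same way $J=J'$.

By Galois theory, the coefficients of $\varphi^{-1}q$ and $\varphi^{-1}\tilde q$ lie in $F_0(\varphi^{-1}f)$. Applying $\varphi$ and solving (1.2) for $G$, $x$ and $y$ gives both assertions. □

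## 3. Invariant sets of hypersurfaces.

We will repeatedly meet finite sets of primes that are closed under taking preimages. In this section we prove that they are empty. The minimization property of GMRES enters through a growth estimate.

For a set $I$ of indices, let $\delta_I(h)$ be the degree in $\tau$ of $h\in F^\times$ after $x_i,y_i$, $i\in I$, have been multiplied by $\tau$. We write $\delta_i$ when $I=\{i\}$.

**LEMMA 3.1.** *The following assertions hold.*

1. *If $|I|\le m$, then $\delta_I(\varphi P)\le0$ for all nonzero $P\in S$.*
2. *If $P\in S$ is nonconstant, then $\varphi P$ has a pole at $E$, and its numerator has degree at least $\deg P+2m$.*
3. *We have $\delta_i(E)=2$, $\delta_i(\Delta)=\delta_i(\tilde\Delta)=4n-8$ and $\delta_i(\rho),\delta_i(\tilde\rho)\ge0$.*

*Proof.* Choose an actual pair, with real eigenvalues in the real case, for which the values of all our indeterminates are algebraically independent. Multiply the components $x_i$, $i\in I$, of $r$ by a real $\tau\to\infty$. The next residual has norm at most $\|\prod_{i\in I}(1-A/\lambda_i)r\|$, which does not depend on $\tau$. Thus all $\varphi x_l,\varphi y_l$ stay bounded. This proves assertion 1.

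If $\varphi P$ were a polynomial, assertion 1 would make it constant, and then $P$ would be constant. The coefficients of $q$ are such that $q(\lambda_i)$ is homogeneous of degree zero, so $\varphi$ preserves degrees. Since $\deg E=2m$, assertion 2 follows.

The value of $\delta_i(E)$ is seen from (1.4). Distinct monomials in $G$ do not cancel in $S$. The form $\Delta$ has degree $2n-4$ in $G$ and is nonzero at $G=e_ie_i^T$, where $W=\prod_{l\ne i}(1-z/\lambda_l)$. This gives $\delta_i(\Delta)$.

Finally, $E^{n-1}\rho$ is a polynomial in $G$, because $Eq$ and $Ep$ are. By Lemma 2.2 there is a value of $G$ for which $M$ is the identity, $q(\lambda_i)=\tilde q(\mu_i)=0$ and $\rho\ne0$. Adding $\tau e_ie_i^T$ to it leaves $q,\tilde q,p$ and $\rho$ unchanged, while $E$ becomes $1+\tau\sum_{a=1}^m(\lambda_i\mu_i)^a$. Hence $E^{n-1}\rho$ has degree at least $n-1$ in $G_{ii}$, and $\delta_i(\rho)\ge0$. The assertions with tildes follow by symmetry. □

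**THEOREM 3.2.** *Let $\mathcal S$ be a finite set of primes such that, for all primes $Z\ne E$,*
$$Z\in\mathcal S\ \Rightarrow\ Z^+\in\mathcal S,\qquad\text{and}\qquad Z^+\in\mathcal S,\ e_Z=1\ \Rightarrow\ Z\in\mathcal S.$$
*Then $\mathcal S$ is empty.*

*Proof.* Let $P$ be the product of the primes in $\mathcal S$, and let $s$ be the number of primes among $\Delta,\tilde\Delta$ that belong to $\mathcal S$. By (2.3), the zeros and poles of $\varphi P/P$ are among $E,\rho,\tilde\rho$. The functions $\rho$, $\tilde\rho$ and $E$ have degree $2m$, and $\varphi P/P$ has degree zero. Thus
$$\varphi P/P=c\,(\rho/E)^{a}(\tilde\rho/E)^{\tilde a},\qquad c\in k^\times, \tag{3.1}$$
where the last factor is absent in the real case. Here $0\le a\le2$, and $a=0$ unless $\Delta\in\mathcal S$. The same holds for $\tilde a$ and $\tilde\Delta$.

Lemma 3.1 gives, for every $i$,
$$4s\le s(4n-8)\le\delta_i(P)\le2(a+\tilde a)\le4s.$$
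All these inequalities are equalities. So a prime of $\mathcal S$ other than $\Delta,\tilde\Delta$ would involve none of the variables, and there is no such prime.

If $s>0$, then also $n=3$, $m=1$ and $a+\tilde a=2s$. In that case (2.2) gives $\varphi P=\pm\rho^a\tilde\rho^{\tilde a}$. Then (3.1) makes $P$ a constant multiple of a power of $E$, a contradiction. □

**COROLLARY 3.3.** *Let $\ell\ge1$.*

1. *A finite set of primes that contains all preimages of its members is empty.*
2. *If $h\in F$ and $\varphi^\ell h-h\in k$, then $h\in k$.*
3. *If $h\in\Omega$ and $\varphi^\ell h=h$, then $h\in\bar k$.*

*Proof.* By Lemma 3.1 every prime has a preimage. So for a set $\mathcal S$ as in assertion 1, the subset $\{Z\ne E:Z^+\in\mathcal S\}$ of $\mathcal S$ is mapped onto $\mathcal S$. By finiteness it equals $\mathcal S$, and Theorem 3.2 applies.

In assertion 2, the poles of $h,\varphi h,\dots,\varphi^{\ell-1}h$ form such a set. Hence $h$ and $\varphi h$ are polynomials, and $h$ is constant by Lemma 3.1.

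In assertion 3, applying $\varphi^\ell$ to the minimal polynomial of $h$ over $F$ gives a monic polynomial over $F$ with the same degree and the root $h$. So the coefficients are fixed by $\varphi^\ell$, and they lie in $k$. □

## 4. Finitely many systems for one curve.

Our next goal is to prove that the data are algebraic functions of the residual norms. We call a prime $Z$ *visible* if $v_Z$ is nontrivial on $K$. Since $K$ is algebraic over $\varphi K$, a prime $Z\ne E$ is visible if and only if $Z^+$ is.

**LEMMA 4.1.** *The primes $E$, $\Delta$ and $x_i$ are visible. Consequently, so are $q(\lambda_i)$ and all prime factors of $\operatorname{disc}(q)$.*

*Proof.* The function $f_1$ has a pole at $E$.

Suppose that $\Delta$, and hence $\rho$, is invisible. The minimal polynomial of $f$ over $\varphi K$ then has integral coefficients and a unit discriminant for $v_\rho$. By Proposition 2.4, $F/\varphi F$ is unramified at $v_\rho$. This contradicts $e_\rho=2$.

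Suppose that $x_i$ is invisible, and let $\kappa$ be its residue field. Since $\varphi x_i=x_iq(\lambda_i)$, the map $\varphi$ acts on $\kappa$, and $K$ embeds in $\kappa$ compatibly with $\varphi$. The prime $x_i$ has two preimages, $x_i$ and $q(\lambda_i)$. The fundamental inequality for extensions of valuations and Proposition 2.4 therefore give
$$[\kappa:\varphi\kappa]<[F:\varphi F]\le[K:\varphi K].$$
Let $\kappa_0$ be the algebraic closure of $K$ in $\kappa$. It is finite over $K$, so $[\kappa_0:\varphi\kappa_0]=[K:\varphi K]$. Since $\varphi\kappa_0$ is algebraically closed in $\varphi\kappa$, we also have $[\kappa_0:\varphi\kappa_0]\le[\kappa:\varphi\kappa]$. This is a contradiction.

The last assertion follows by taking preimages and using (2.2). □

We will use a standard fact on derivations. Let $v$ be a discrete valuation of $F$ with residue characteristic zero, and let $\xi$ be a derivation. *If $v(\xi h/h)\ge c$ for all $h\in F^\times$, then the same holds for all $h\in\Omega^\times$ and every extension of $v$.* To see this, rescale $\xi$ so that $c=0$ and pass to completions. A finite extension is then an unramified extension followed by the adjunction of a root of a uniformizer, and both steps preserve the bound.

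Write $q_j=\varphi^jq=\prod_{a=1}^m(1-t_{ja}z)$. The $t_{ja}$ are the reciprocal harmonic Ritz values of cycle $j+1$.

**LEMMA 4.2.** *For all $j,a$ and $i\ge2$, the element*
$$\omega_{ja}=\frac{t_{ja}-\lambda_1^{-1}}{\lambda_i^{-1}-\lambda_1^{-1}}$$
*belongs to $\bar K$.*

*Proof.* Fix $i$. By Lemma 2.2 the $t_{0a}$ are conjugate over $F$, and $\varphi\bar K=\bar K$. So if the assertion fails, all $\omega_{ja}$ are transcendental over $K$.

Choose a basis for the derivations of $F$ over $K$. After clearing denominators, there is a $\nu$ such that each basis element maps all indeterminates, including $\lambda,\mu,\Gamma$, to polynomials in $S$ of degree at most $\nu$. Fix $j>\nu$. Some integer combination $\xi$ of the basis satisfies $\xi\omega_{ja}\ne0$ for all $a$. Then
$$g=\prod_{a=1}^m\frac{\xi(1-\omega_{ja})}{1-\omega_{ja}}$$
is a nonzero element of $F$. We show that it is a polynomial of small degree with too many zeros.

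Let $Z$ be visible, and take $h\in K$ with $v_Z(h)\ne0$. From $\xi h=0$ and $\xi S\subset S$ we find that $Z$ divides $\xi Z$. Thus all logarithmic derivatives of elements of $F^\times$ are integral at $Z$. By the fact above, the same holds for all elements of $\Omega^\times$.

Let $Z$ be invisible. Then all its successive images are defined and invisible. By Lemma 4.1, the coefficients of $q_j$ are integral at $Z$, and $q_j(\lambda_i)$ and $\operatorname{disc}(q_j)$ are units. Hence the $t_{ja}$ are integral and the $1-\omega_{ja}$ are units. Implicit differentiation shows that the $\xi t_{ja}$ are integral as well.

It follows that $g\in S$. Moreover, $\deg(\xi h/h)\le\nu$ for all $h\in F^\times$. The fact above, applied to $v=-\deg$, gives $\deg g\le m\nu$.

Now let $Z$ be a zero of $q_j(\lambda_1)$. It is visible. Let $v$ extend $v_Z$. If $v(\omega_{ja})>0$, then $1-\omega_{ja}$ is a unit and $v(\xi\omega_{ja})\ge v(\omega_{ja})$. Therefore
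$$v_Z(g)\ge\sum_a\max\{0,v(\omega_{ja})\}\ge v_Z(q_j(\lambda_1)).$$
So the numerator of $q_j(\lambda_1)$ divides $g$.

Let $P_0$ be the numerator of $q(\lambda_1)$, and let $P_{s+1}$ be the numerator of $\varphi P_s$. By (2.3), $P_j$ divides the numerator of $q_j(\lambda_1)$. By Lemma 3.1, $\deg P_j\ge2mj>m\nu$. This contradicts $g\ne0$. □

**THEOREM 4.3.** *The field $F_0$ is finite over $K$. The functions $f_0,\dots,f_{d-1}$ are algebraically independent, and*
$$K=\mathbb Q(f_0,\dots,f_N),\qquad N=\lceil d^2\log_2(2m+2)\rceil. \tag{4.1}$$

*Proof.* Put $c=\lambda_2^{-1}-\lambda_1^{-1}$. Lemma 4.2 implies that $(\lambda_i^{-1}-t_{ja})/c\in\bar K$ for all $i,j,a$. Hence $q_j(\lambda_i)\in(c\lambda_i)^m\bar K$, and likewise with tildes. For any derivation $\xi$ of $F$ over $K$, differentiating $f_j=\sum\varphi^jG_{il}$ now gives
$$\sum_{i,l}(\alpha_{il}+j\beta_{il})\,\varphi^jG_{il}=0,\qquad \alpha_{il}=\frac{\xi G_{il}}{G_{il}},\quad\beta_{il}=m\,\frac{\xi(c\tilde c\lambda_i\mu_l)}{c\tilde c\lambda_i\mu_l}. \tag{4.2}$$

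Let $\mathcal R$ be the $F$-vector space of all pairs of matrices $(\alpha,\beta)$, symmetric in the real case, that satisfy the first equation in (4.2) for all large $j$. Applying $\varphi$ to that equation shows that, with $(\alpha,\beta)$, the space $\mathcal R$ contains
$$(\varphi\alpha-\varphi\beta-\alpha,\ \varphi\beta-\beta). \tag{4.3}$$
We claim that $\mathcal R=0$.

Suppose first that $\mathcal R$ contains a nonzero element $(\alpha,0)$. Take one with the fewest nonzero entries, and scale one entry to $1$. Then (4.3) has fewer nonzero entries and must vanish. By Corollary 3.3 the entries of $\alpha$ lie in $k$. The relation becomes $\sum\alpha_{il}\Gamma_{il}x_iy_l=0$, which forces $\alpha=0$.

Thus every nonzero element of $\mathcal R$ has $\beta\ne0$. If there is one, take one whose $\beta$ has the fewest nonzero entries, and scale an entry of $\beta$ to $1$. Again (4.3) vanishes. By Corollary 3.3, first $\beta$ and then $\alpha$ has entries in $k$. But then $\beta=\varphi\alpha-\alpha=0$. This proves the claim.

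So in (4.2) we have $\alpha=\beta=0$. Since $\lambda_1=\mu_1=1$, the derivation $\xi$ annihilates $G,\lambda,\mu$. As $\xi$ was arbitrary, $F_0/K$ is algebraic, and hence finite.

Let $K_j=\mathbb Q(f_0,\dots,f_j)$. If $f_{j+1}$ is algebraic over $K_j$, then applying $\varphi$ repeatedly shows that $K$ is algebraic over $K_j$. Since $K$ has transcendence degree $d$, the first $d$ functions are algebraically independent. In the same way, $K_{j+1}=K_j$ implies $K=K_j$.

By Cramer's rule, $E$, $Eq(\lambda_i)$ and $E\tilde q(\mu_l)$ have degree at most $m(m+2)$ in the $d$ data. So $\varphi$ is a rational map of degree at most $B=2m(m+2)+1$ in the data, and the numerator and denominator of $f_j$ have degree at most $B^j$. Bézout's theorem gives
$$[F_0:K_{d-1}]\le B^{d(d-1)/2}. \tag{4.4}$$
Each proper inclusion after $K_{d-1}$ at least halves this index. The chain is therefore constant from an index at most $d-1+\frac12d(d-1)\log_2B\le N$. □

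## 5. Uniqueness of the system.

Let $\Sigma$ be the finite set of embeddings $\sigma:F_0\to\Omega$ that fix $K$. We may regard $\sigma(\lambda,\mu,G)$ as the data of a second system with the same curve. We will show in turn that $\sigma G$ is rational, that it is polynomial, and that it is a rearrangement of $G$.

For $\sigma\in\Sigma$, the map $\sigma'=\varphi^{-1}\sigma\varphi$ belongs to $\Sigma$. By Proposition 2.4 it determines $\sigma$. Hence $\sigma\mapsto\sigma'$ permutes $\Sigma$, and each $\sigma$ commutes with a positive power of $\varphi$.

Let $g$ now be the list of distinct entries in the first row and column of $G$, and put
$$\gamma_{il}=\frac{G_{il}G_{11}}{G_{i1}G_{1l}}\in k,\qquad k_1=k_0(\gamma).$$
Then $F_0=k_1(g)$, and the members of $g$ are algebraically independent over $\bar k$. Corollary 3.3 gives $\sigma k_1\subset\bar k$. Since $F_0$ is algebraic over $\sigma F_0$, the members of $\sigma g$ are also algebraically independent over $\bar k$.

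We need one classical result. *A finite extension of $k(x,y)$ in which no prime ramifies is contained in $\bar k(x,y)$.* This combines the purity of the branch locus with the simple connectivity of affine space in characteristic zero [8, Exposés X–XII].

**LEMMA 5.1.** *For every $\sigma\in\Sigma$, the entries of $\sigma G$ belong to $\bar k[x,y]$.*

*Proof.* Let $L$ be the compositum of $F$ and all fields $\sigma F_0$. It is a finite Galois extension of $F$. Proposition 2.4 gives $\sigma F_0=(\varphi\sigma'F_0)(f)$, so $L$ is the compositum of $F$ and $\varphi L$.

Let $Z\ne E$ be a prime. If $Z^+$ is unramified in $L$, then so is $Z$, since being unramified is preserved by base change. Conversely, let $Z$ be unramified with $e_Z=1$, and let $v$ extend $v_Z$ to $L$. Then $v\circ\varphi$ is an integer-valued extension of $v_{Z^+}$ to $L$, so $Z^+$ is unramified. The finite set of ramified primes thus satisfies the assumptions of Theorem 3.2 and is empty. Hence $L=k'(x,y)$ for a finite extension $k'$ of $k$.

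Call $Z$ *regular* if for every extension $v$ of $v_Z$ to $L$ and every $\sigma\in\Sigma$ there are a prime $Z'$ and a number $c\ge0$ with
$$v\circ\sigma=c\,v_{Z'}\quad\text{on }F_0. \tag{5.1}$$
It suffices to check this for one $v$, because the Galois group permutes the extensions transitively and also permutes $\Sigma$. At a regular prime, $\sigma G$ has no pole.

All but finitely many primes are regular. Indeed, by generic flatness there is a nonzero $h\in S$ such that $k'[x,y,1/h]$ contains $\sigma(k_1[g^{\pm1}])$ and is flat over it. If $Z$ does not divide $h$, then by going down, $v\circ\sigma$ is either trivial or a multiple of the valuation of an irreducible element of $k_1[g^{\pm1}]$. The ring $k[x^{\pm1},y^{\pm1}]$ is free over $k_1[g^{\pm1}]$, so some prime $Z'$ lies over that element. This gives (5.1).

Now let $Z\ne E$ be regular. If $c>0$ in (5.1), then $Z'\ne E$, because $\sigma f_1=f_1$ and $E$ is the only pole of $f_1$. Therefore
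$$(v\circ\varphi)\circ\sigma'=v\circ\sigma\circ\varphi=c\,e_{Z'}v_{(Z')^+}\quad\text{on }F_0.$$
If $c=0$, the left side is trivial. As $\sigma'$ runs through $\Sigma$, it follows that $Z^+$ is regular. So the irregular primes form a finite set closed under preimages, and Corollary 3.3 shows that there are none. □

Let $\iota$ be the automorphism of $F_0$ that exchanges $\lambda$ and $\mu$ and transposes $G$. It fixes $K$, and it is the identity in the real case.

**LEMMA 5.2.** *Let $\sigma\in\Sigma$. After possibly replacing $\sigma$ by $\sigma\iota$, there are permutations $\pi,\tilde\pi$, equal in the real case, with $\sigma G_{il}=G_{\pi(i)\tilde\pi(l)}$.*

*Proof.* The derivation $\partial=\sum x_i\,\partial/\partial x_i$ multiplies $G$ and all $f_j$ by $1$ in the complex case and by $2$ in the real case. The derivations $\partial\sigma$ and $\sigma\partial$ agree on $K$, and hence on its algebraic extension $F_0$. The same holds for $y$. By Lemma 5.1, the entries of $\sigma G$ are therefore bilinear forms in $x,y$ in the complex case and quadratic forms in the real case.

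The matrix $[\sigma G_{il}/\sigma\gamma_{il}]$ has rank one. Unique factorization gives
$$\sigma G_{il}=x_i'\,(\sigma\gamma_{il})\,y_l'$$
with homogeneous polynomials $x_i',y_l'$. The ratios $x_i'/x_1'=\sigma(G_{i1}/G_{11})$, $i\ge2$, are algebraically independent, and so are the ratios $y'_l/y'_1$. Thus the $x_i'$ are independent linear forms, as are the $y_l'$.

After possibly composing with $\iota$, we have $x'=Tx$ and $y'=\tilde Ty$ with invertible matrices over $\bar k$. In the real case symmetry allows us to take $y'=x'$. In particular, for every member of $\Sigma$, the entries of the image of $G$ span the same $\bar k$-space as the entries of $G$.

Fix $I$ with $|I|=m$. Let $\delta'$ be the degree in $\tau$ after $x_i',y_i'$, $i\in I$, have been multiplied by $\tau$. This substitution multiplies $\sigma g$ by the same powers of $\tau$ as the definition of $\delta_I$ multiplies $g$. Hence $\delta'\circ\sigma=\delta_I$ on $F_0$.

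By Lemma 3.1, all entries of $\sigma\varphi G=\varphi\sigma'G$ have $\delta'\le0$. The entries of $\varphi G$ are $\bar k$-linear combinations of these, so they have $\delta'\le0$ too.

Suppose that $T^{-1}\operatorname{span}\{e_i:i\in I\}$ is not a coordinate subspace. Then $\delta'(x_i)=1$ for at least $m+1$ indices $i$. By interpolation, $q(0)=1$ is a $k$-linear combination of the corresponding values $q(\lambda_i)$. So $\delta'(q(\lambda_i))\ge0$ for one of these indices. In the same way $\delta'(\tilde q(\mu_l))\ge0$ for some $l$, and $\delta'(y_l)\ge0$. This gives $\delta'(\varphi G_{il})\ge1$, a contradiction.

Thus $T^{-1}$ permutes the coordinate subspaces of dimension $m$. Taking intersections, it permutes the coordinate axes. The same holds for $\tilde T^{-1}$. Hence $\sigma G_{il}=c_{il}G_{\pi(i)\tilde\pi(l)}$ with $c_{il}\in\bar k$, and $\sigma f=f$ gives $c_{il}=1$. □

It remains to identify the eigenvalues. Let $\mathcal U(\lambda)$ be the span of the vectors $(\lambda_i^a)_{i=1}^n$, $a=1,\dots,m$.

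**LEMMA 5.3.** *Let each of $\lambda,\lambda'$ have $n\ge m+2$ distinct nonzero entries. If $\mathcal U(\lambda)=\mathcal U(\lambda')$, then $\lambda'$ is a multiple of $\lambda$.*

*Proof.* This is clear for $m=1$. Let $m\ge2$. Choose four distinct indices $a,a',i,l$ and a set $H$ of $m-2$ further indices. The vectors in $\mathcal U(\lambda)$ that vanish on $H\cup\{a\}$ form a line. It is spanned by the values of $z(z-\lambda_a)\prod_{h\in H}(z-\lambda_h)$. The same holds with $a'$ in place of $a$.

Divide the entries of these two vectors at position $i$ and at position $l$. The ratio of the two quotients is the cross-ratio of $\lambda_a,\lambda_{a'},\lambda_i,\lambda_l$, and it depends only on $\mathcal U(\lambda)$. Hence $\lambda$ and $\lambda'$ have the same cross-ratios, and
$$\lambda_i'=\frac{c_1\lambda_i+c_2}{c_3\lambda_i+c_4}$$
for a Möbius transformation.

Also $\lambda_i'=s(\lambda_i)$ for a polynomial $s$ with $s(0)=0$ and $\deg s\le m$. The equation $s(z)(c_3z+c_4)=c_1z+c_2$ holds at $n\ge m+2$ points, and hence identically. So $s$ is linear. □

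**THEOREM 5.4.** *For every $\sigma\in\Sigma$, after possibly replacing $\sigma$ by $\sigma\iota$, there are permutations $\pi,\tilde\pi$, equal in the real case, such that*
$$\sigma G_{il}=G_{\pi(i)\tilde\pi(l)},\qquad\sigma\lambda_i=\lambda_{\pi(i)}/\lambda_{\pi(1)},\qquad\sigma\mu_l=\mu_{\tilde\pi(l)}/\mu_{\tilde\pi(1)}.$$

*Proof.* Take the permutations of Lemma 5.2, and put $\lambda'_{\pi(i)}=\sigma\lambda_i$ and $\mu'_{\tilde\pi(l)}=\sigma\mu_l$. Then $\sigma E$ is (1.4) with $\lambda',\mu'$ in place of $\lambda,\mu$.

We have $f_1=\sigma(Ef_1)/\sigma E$ with a polynomial numerator, and $f_1$ has a pole at $E$. So $E$ divides $\sigma E$. The degrees are equal, and therefore $\sigma E=cE$ with $c\in\bar k^\times$.

In the complex case, comparing coefficients in (1.4) gives
$$V_I(\lambda')V_J(\mu')=cV_I(\lambda)V_J(\mu)$$
for all $I,J$. In the real case it gives this whenever $|I\cap J|\ge m-1$, because the corresponding monomial arises only from $(I,J)$ and $(J,I)$. In either case $V_I(\lambda')/V_I(\lambda)$ is independent of $I$.

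The $V_I(\lambda)$ are the Plücker coordinates of $\mathcal U(\lambda)$. Thus $\mathcal U(\lambda')=\mathcal U(\lambda)$, and Lemma 5.3 applies. The same argument applies to $\mu$. □

We now return to actual matrices and state the main result.

**THEOREM 5.5.** *Let $1\le m\le n-2$, and let $d$ and $N$ be given by (1.3) and (4.1). There is a proper real algebraic subset $\mathcal E$ of $\mathbb K^{n\times n}\times\mathbb K^n$ with the following property. Let $(A,b)\notin\mathcal E$, and apply GMRES($m$) to $(A,b)$ and to all pairs over $\mathbb K$ of order at most $n$. Then:*

1. *Every pair with the same values $f_0,\dots,f_N$ as $(A,b)$ is equivalent to $(A,b)$.*
2. *The pairs with the same values $f_0,\dots,f_{d-1}$ form finitely many equivalence classes.*
3. *The pairs with the same values $f_0,\dots,f_{d-2}$ form infinitely many equivalence classes.*

*Proof.* Assume first that the real coordinates of $(A,b)$ are algebraically independent over $\mathbb Q$. Then $(A,b)$ is generic. Indeed, take a polynomial relation among its data and multiply it over all orderings of $\lambda$ and $\mu$. The result is a rational identity in the entries of $A,b,\bar A,\bar b$. It would hold for all pairs where it is defined, whereas pairs with algebraically independent data exist.

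Evaluation at the data is thus an embedding $\varepsilon:F_0\to\mathbb C$, and we extend it to $\Omega$. In particular, no residual vanishes.

Let $(A',b')$ have order $n'\le n$ and share the values $f_0,\dots,f_{d-1}$. Its residuals in these cycles are nonzero, so the equations (1.1) for these cycles are nonsingular. Normalize its eigenvalues, which need not be distinct, as in Section 1.1. By the Cayley–Hamilton theorem, the shared values are rational expressions in these eigenvalues, their conjugates in the complex case, and the correspondingly scaled moments $(A'^{\,l}b')^*A'^{\,i}b'$, $0\le i,l<n'$.

There are at most $d$ such numbers, with equality only for $n'=n$. The $d$ shared values are algebraically independent by Theorem 4.3. Hence $n'=n$, and these numbers are algebraically independent. So the eigenvalues of $A'$ are distinct and $(A',b')$ is generic. It defines an embedding $\varepsilon':F_0\to\mathbb C$ that agrees with $\varepsilon$ on $K_{d-1}$.

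The data determine a generic pair up to equivalence. For if two pairs have the same data, their eigenvalues differ by a common factor $c$. In the real case $c$ is real, being a quotient of traces. After scaling, all moments agree. The linear map between the two Krylov bases is then unitary and intertwines the matrices. So (4.4) gives assertion 2, with at most $B^{d(d-1)/2}$ classes.

If the values up to $f_N$ are shared, then $\varepsilon'$ and $\varepsilon$ agree on $K$. Thus $\varepsilon'=\varepsilon\sigma$ for some $\sigma\in\Sigma$. Apply Theorem 5.4, and note that $\iota$ corresponds to complex conjugation of the pair.

In the complex case the relations $\mu'=\bar\lambda'$ and $\mu=\bar\lambda$ show that $\mu_{\tilde\pi(l)}/\mu_{\pi(l)}$ is independent of $l$. This ratio is then a root of unity, and genericity forces $\tilde\pi=\pi$. So, after reordering and possibly conjugating, the two pairs have the same data. This proves assertion 1.

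For each of assertions 1 and 2, the latter with the stated bound, the pairs for which it fails form a semialgebraic set defined over $\mathbb Q$, by the Tarski–Seidenberg theorem. This set contains no point with algebraically independent coordinates. It therefore has empty interior and lies in a proper algebraic subset.

Finally, $f_0,\dots,f_{d-1}$ are algebraically independent rational functions of the real coordinates of $(A,b)$. Their Jacobian has rank $d$ outside a proper algebraic subset. There $f_{d-1}$ can be varied in an interval while the preceding values stay fixed. This proves assertion 3. □

## 6. Relation with full GMRES and other restart lengths.

During the first $n$ iterations, the curve of GMRES($m$) leaves freedom for the curve of full GMRES, see [5, Section 4]. For a generic pair, the later cycles remove this freedom.

**COROLLARY 6.1.** *Let $1\le m,m'\le n-2$, and let $f_0,\dots,f_N$ be generated by GMRES($m$). On generic pairs of order $n$ over $\mathbb K$, each of the following is a fixed rational function of $f_0,\dots,f_N$ with rational coefficients:*

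1. *the squared residual norm in any given iteration of full GMRES;*
2. *the squared residual norm in any given iteration of GMRES($m'$), including those inside cycles;*
3. *in the real case, $\operatorname{tr}(A^s)/(\operatorname{tr}A)^s$ for any given $s\ge1$.*

*Proof.* Each quantity belongs to $F_0$. It is unchanged by $\iota$ and by the permutations and rescalings in Theorem 5.4. It is therefore fixed by all $\sigma\in\Sigma$ and lies in $K$. Now use (4.1). □

The assumption $m\le n-2$ cannot be dropped. The reason is that the residuals at the restarts depend on the eigenvalues only through $\mathcal U(\lambda)$.

**PROPOSITION 6.2.** *Let $n\ge3$, $m=n-1$, and let $(A,b)$ be a generic complex pair. There are at least $(n-1)!$ mutually inequivalent pairs of order $n$ that have the same residual vectors as $(A,b)$ at all restarts.*

*Proof.* The space $\mathcal U(\lambda)$ is the hyperplane $\sum\ell_iu_i=0$, where
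$$\ell_i^{-1}=\lambda_i\prod_{l\ne i}(\lambda_i-\lambda_l).$$
No nonempty subset of the $\ell_i$ has sum zero. Indeed, a proper partial sum has a pole as a function of $\lambda$, and the full sum is $\pm1/\prod\lambda_i$.

Consider the equations
$$\sum_i\ell_iz_i^a=0,\qquad a=1,\dots,n-1,$$
in projective space. If a solution had fewer than $n$ distinct nonzero entries, grouping equal entries and inverting a Vandermonde matrix would give a vanishing subset sum. So every solution has $n$ distinct nonzero entries, and the Jacobian $[a\ell_iz_i^{a-1}]$ has full rank there. By Bézout's theorem there are exactly $(n-1)!$ solutions.

Each solution satisfies $\mathcal U(z)=\mathcal U(\lambda)$. The matrix $A_z$ with eigenvalues $z_i$ and eigenvectors $\psi_i$ therefore has the same space $\operatorname{span}\{A_zr,\dots,A_z^{n-1}r\}$ as $A$, for every $r$. So the residuals at the restarts coincide.

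All pairs $(A_z,b)$ have the same matrix $G$. Its diagonal entries are distinct and $G\ne G^T$. Hence an equivalence between two of them can neither reorder the eigenvectors nor involve conjugation, and it forces the two solutions to be proportional. □

A small example illustrates the mechanism. For $n=3$, the vectors $(1,2,4)$ and $(5,6,-4)$, as well as their entrywise squares, are orthogonal to $(8,-6,1)$. Take two matrices with these eigenvalues and the same eigenvectors. For every right-hand side, GMRES(2) produces the same residual for both matrices at every restart, although one spectrum is positive and the other has both signs.

## 7. Conclusion.

The independence of residual norms and eigenvalues in restarted GMRES is generically confined to an initial part of the curve. For $m\le n-2$, outside a proper algebraic set and among systems of order at most $n$, the first $d$ norms at the restarts leave finitely many equivalence classes, and fewer norms leave infinitely many. The norms from $O(n^4\log(m+1))$ cycles leave one.

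The result concerns exact information. It gives neither a practical reconstruction algorithm nor a bound on its conditioning. We have not described the exceptional set, so the theorem makes no assertion about special classes such as Hermitian or normal matrices. We also do not know whether $d+1$ norms already give uniqueness, or whether a system of larger order can reproduce a whole generic curve without containing an equivalent subsystem. For $m=n-1$ it remains open whether the norms inside the cycles remove the ambiguity of Proposition 6.2.

## REFERENCES

[1] A. Aldroubi and I. Krishtal, *Krylov subspace methods in dynamical sampling*, arXiv:1412.1538, 2014.

[2] M. Arioli, V. Pták, and Z. Strakoš, *Krylov sequences of maximal length and convergence of GMRES*, BIT, 38 (1998), pp. 636–643.

[3] F. Chen and K. M. Soodhalter, *Constraints on admissible behavior of GMRES applied to tridiagonal Toeplitz systems*, arXiv:2609.24751, 2026.

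[4] M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.

[5] J. Duintjer Tebbens and G. Meurant, *On the admissible convergence curves for restarted GMRES*, preprint. See also *On the residual norms, the Ritz values and the harmonic Ritz values that can be generated by restarted GMRES*, Numer. Algorithms, 84 (2020).

[6] M. Embree, *The tortoise and the hare restart GMRES*, SIAM Rev., 45 (2003), pp. 259–266.

[7] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[8] A. Grothendieck, *Revêtements étales et groupe fondamental (SGA 1)*, Lecture Notes in Math. 224, Springer, Berlin, 1971.

[9] R. C. Mason, *Diophantine equations over function fields*, London Math. Soc. Lecture Note Ser. 96, Cambridge University Press, 1984.

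[10] Y. Saad and M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[11] M. Schweitzer, *Any finite convergence curve is possible in the initial iterations of restarted FOM*, Electron. Trans. Numer. Anal., 45 (2016), pp. 133–145.

[12] E. D. Sontag, *On the observability of polynomial systems, I: Finite-time problems*, SIAM J. Control Optim., 17 (1979), pp. 139–151.

[13] K. M. Soodhalter, *Admissible and attainable convergence behavior with stagnation mirroring in restarted (block) GMRES*, arXiv:2509.17077, 2025.

[14] E. Vecharynski and J. Langou, *Any admissible cycle-convergence behavior is possible for restarted GMRES at its initial cycles*, Numer. Linear Algebra Appl., 18 (2011), pp. 499–511; preprint version arXiv:0907.3573.
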